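# A short proof of the bias and variance formulas for local linear ridge regression estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Chu and Cheng (J. Statist. Plann. Inference 93 (2001) 225–238) gave finite-sample bounds and asymptotic expansions for the bias and variance of the local linear ridge regression estimator, omitting the proof of the expansions. We give a short and complete proof in their setting: a smooth regression function, a positive Lipschitz design density and a compactly supported kernel. One matrix identity and one deviation bound treat fixed and vanishing ridge parameters together, in the interior and at the boundary. For fixed parameters, the bias expansion uses the derivatives of the design density that occur in its coefficients. The published statements need three corrections. A square is missing from one variance coefficient, and one finite-sample bias bound requires a nonempty window. Also, the unconditional variance formula for vanishing parameters is false without a lower bound on them. With sample size $n$ and bandwidth $h$, we prove that formula when the larger parameter is at least $\exp(-\alpha nh)$ for a small constant $\alpha>0$, and disprove it when both are at most $\exp(-Cnh)$ for a large constant $C$.

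*MSC:* 62G08; 62J07

*Keywords:* Asymptotic bias; Asymptotic variance; Local linear estimator; Random design; Ridge regression

## 1. Introduction

The local linear estimator (LLE) is a standard tool of nonparametric regression, because of its minimax efficiency (Fan, 1993) and its good behavior at the boundary (Fan and Gijbels, 1992). Its moments given the design follow from weighted least squares theory; see Ruppert and Wand (1994).

Its unconditional moments are more delicate. Seifert and Gasser (1996) show that a compactly supported kernel can make the variance infinite, and they propose the local linear ridge regression estimator (LLRRE) as a remedy. For other modifications of the LLE, Fan (1993) computes the unconditional mean-square error, and Hall and Marron (1997) give necessary and sufficient conditions on a shrinkage parameter for the usual formula to hold.

Deng, Chu and Cheng (2001), hereafter DCC, bound the conditional bias and variance of the LLRRE in their Theorem 3.1. Their main result, Theorem 3.2, expands the unconditional bias and variance. In place of a proof, they refer to the approximate moments of a ratio. To complete that route, one must expand a ratio of quadratics in five random sums and control the remainder when the denominator is nearly zero.

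This article gives a proof in which no random ratio is expanded. We first show that the conditional mean of the LLRRE is bounded, however small the ridge parameters are. We then replace the random matrix in the normal equations by its expectation. The resulting errors are bounded, for every design, through a single random variable, and it remains only to take expectations. The one probabilistic result that we cite is Bernstein's inequality. The argument also gives simpler variance coefficients and sharper finite-sample bounds.

Several ingredients are known. Centering the local design goes back at least to Seifert and Gasser (1996, 2000), and our counterexample quantifies their observation about clustered design points. The use of boundedness to justify moment expansions is classical (Cramér, 1946, Section 27.7). Comparison with a population ridge solution is used by Hsu et al. (2014). The matrix inequality behind our variance bound appears, for example, in the proof of Lemma 1 of Mourtada and Rosasco (2022).

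Section 2 defines the estimator. Section 3 states the results and explains each departure from DCC's statements, including the lower bound on the ridge parameters without which one of their formulas fails. The appendix contains the proofs.

## 2. Regression settings and estimators

The observations are independent and identically distributed pairs satisfying

$$Y_j=m(X_j)+\varepsilon_j,\qquad j=1,\dots,n. \tag{1}$$

The $X_j$ have density $f$ on $[0,1]$. The errors are independent of $X^*=(X_1,\dots,X_n)$, with mean 0 and variance $\sigma^2\in(0,\infty)$.

Given $x\in[0,1]$, a kernel $K$ and a bandwidth $h$, put

$$Z_j=\frac{x-X_j}{h},\qquad w_j=\frac{K(Z_j)}{nh},\qquad S_k=\sum_j w_jZ_j^k,\qquad T_k=\sum_j w_jZ_j^kY_j .$$

Let $u(z)=(1,z)^\top$, $u_j=u(Z_j)$, $e=(1,0)^\top$, $S=\sum_jw_ju_ju_j^\top$ and $T=(T_0,T_1)^\top$. For ridge parameters $\lambda_0\ge0$ and $\lambda_1>0$, set

$$\Lambda=\operatorname{diag}(\lambda_0,\lambda_1),\qquad \lambda=\max(\lambda_0,\lambda_1),\qquad A=S+\Lambda,\qquad D=\det A .$$

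If $S_0>0$, then $D>0$, and the LLRRE is

$$\hat m(x)=\hat a^\top T=\sum_jq_jY_j,\qquad \hat a=A^{-1}e, \tag{2}$$

with weights

$$q_j=w_j\hat a^\top u_j=w_j(\lambda_1+S_2-Z_jS_1)/D. \tag{3}$$

If $S_0=0$, then $\hat m(x)$ and all $q_j$ are taken to be 0.

Write $\mu=\sum_jq_jm(X_j)$ and $Q=\sum_jq_j^2$. Given $X^*$, the estimator has mean $\mu$ and variance $\sigma^2Q$. Hence

$$E\hat m(x)=E\mu,\qquad \operatorname{Var}\{\hat m(x)\}=\sigma^2EQ+\operatorname{Var}\mu . \tag{4}$$

## 3. Results

We use the following assumptions.

- **(A1)** On $[0,1]$, $m$ has a Lipschitz second derivative.
- **(A2)** On $[0,1]$, $f$ is positive and Lipschitz.
- **(A3)** $K$ is a symmetric Lipschitz probability density with support $[-1,1]$.
- **(A4)** As $n\to\infty$, $h\to0$ and $nh\to\infty$.

The first three are those of DCC. The fourth is weaker than their condition $\rho n^{-1+\delta}\le h\le\rho^{-1}n^{-\delta}$, where $\rho,\delta>0$.

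Let $m_j$ and $f_j$ denote $j$th derivatives, and let $m^0,m_j^0,f^0,K^0$ be the maxima of $|m|,|m_j|,f,K$. In formulas, $m,m_j,f,f_j$ without an argument are evaluated at $x$. Put

$$I=[(x-1)/h,\,x/h]\cap[-1,1],\qquad \kappa_j=\int_Iz^jK(z)\,dz .$$

Following DCC, define

$$\begin{aligned}
c_0&=(\lambda_0+f\kappa_0)(\lambda_1+f\kappa_2)-f^2\kappa_1^2,\\
c_1&=ff_1(\kappa_1\kappa_2-\kappa_0\kappa_3)-\lambda_1f_1\kappa_1-\lambda_0f_1\kappa_3,\\
c_2&=\tfrac12\{ff_2(\kappa_0\kappa_4-2\kappa_1\kappa_3+\kappa_2^2)+2f_1^2(\kappa_1\kappa_3-\kappa_2^2)+\lambda_0f_2\kappa_4+\lambda_1f_2\kappa_2\},\\
c_3&=-\lambda_0m(\lambda_1+f\kappa_2),\\
c_4&=\lambda_0mf_1\kappa_3-\lambda_1m_1f\kappa_1,\\
c_5&=\tfrac12\{m_2f^2(\kappa_2^2-\kappa_1\kappa_3)-\lambda_0mf_2\kappa_4+\lambda_1\kappa_2(m_2f+2m_1f_1)\}.
\end{aligned}$$

The bias coefficients are

$$b_0=\frac{c_3}{c_0},\qquad b_1=\frac{c_0c_4-c_1c_3}{c_0^2},\qquad b_2=\frac{c_0^2c_5-c_0c_1c_4+c_1^2c_3-c_0c_2c_3}{c_0^3},$$

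$$b_3=\frac{m_2(\kappa_2^2-\kappa_1\kappa_3)}{2(\kappa_0\kappa_2-\kappa_1^2)} .$$

With $\ell(z)=(\lambda_1+f\kappa_2-zf\kappa_1)/c_0$, the variance coefficients are

$$v_1=\sigma^2f\int_IK^2\ell^2\,dz,\qquad v_2=\lambda_0^2m^2f\int_IK^2\ell^4\,dz,\qquad v_3=\frac{\sigma^2\int_IK(z)^2(\kappa_2-z\kappa_1)^2\,dz}{f(\kappa_0\kappa_2-\kappa_1^2)^2}.$$

Formulas (5)–(10) below correspond to the formulas with the same numbers in DCC.

**Theorem 3.1.** *Assume (A1)–(A3), and let $\lambda_0\ge0$ and $\lambda_1>0$. Put $w^0=\max_jw_j$. Let $\chi=0$ if $\lambda_0=0$ and $S_0>0$, and let $\chi=1$ otherwise. For all $n$, $h>0$ and $x\in[0,1]$,*

$$\operatorname{Var}\{\hat m(x)\mid X^*\}\le\sigma^2(1+w^0/\lambda), \tag{5}$$

$$|\operatorname{Bias}\{\hat m(x)\mid X^*\}|\le\chi m^0+hm_1^0+h^2m_2^0\Big(\frac12+\frac{S_0}{S_0+\lambda_1}\Big). \tag{6}$$

**Theorem 3.2.** *Assume (A1)–(A4).*

*(i) Let $\lambda_0\ge0$ and $\lambda_1>0$ be constants. Uniformly in $x\in[0,1]$,*

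$$\operatorname{Var}\{\hat m(x)\}=(nh)^{-1}(v_1+v_2)+o\{(nh)^{-1}\}. \tag{7}$$

*At each $x$ where $f$ is twice differentiable,*

$$\operatorname{Bias}\{\hat m(x)\}=b_0+b_1h+b_2h^2+o(h^2)+O\{(nh)^{-1}\}. \tag{8}$$

*If $\lambda_0=0$, then $f_2$ drops out of (8) and one derivative suffices. The expansion (8) is uniform in $x$ if the required derivative is continuous on $[0,1]$.*

*(ii) Let $0\le\lambda_0=o(h^2)$ and $0<\lambda_1=o(h)$. There is a constant $\alpha>0$, depending only on $m$, $f$ and $K$, such that, uniformly in $x\in[0,1]$,*

$$\operatorname{Var}\{\hat m(x)\}=(nh)^{-1}v_3+o\{(nh)^{-1}\}\qquad\text{provided that }\lambda\ge e^{-\alpha nh}. \tag{9}$$

*With no lower bound on $\lambda$, we have, uniformly in $x$,*

$$\operatorname{Bias}\{\hat m(x)\}=b_3h^2+o(h^2)+O\{(nh)^{-1}\}, \tag{10}$$

*and $nh\operatorname{Var}\{\hat m(x)\mid X^*\}-v_3\to0$ in probability.*

**Theorem 3.3.** *Assume (A1)–(A4), and let $\lambda_0\ge0$, $\lambda_1>0$ and $\lambda\le e^{-8f^0nh}$. Then $\operatorname{Var}\{\hat m(x)\}\to\infty$ for each $x\in[0,1]$.*

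The following remarks compare these statements with those of DCC.

**Remark 3.1** (*The lower bound in (9)*). DCC state (9) without a lower bound on $\lambda$, and in that form it is false. The choice $h=n^{-1/5}$, $\lambda_0=0$, $\lambda_1=e^{-n}$ meets all their conditions, yet the variance diverges by Theorem 3.3. Our condition cannot be weakened except in the constant $\alpha$, whose best value we do not determine. For DCC's bandwidths, it holds for large $n$ whenever $\lambda_1$ is at least a fixed negative power of $n$. For the analogous question about shrinkage estimators, see Hall and Marron (1997).

**Remark 3.2** (*The coefficient $v_2$*). In DCC, $v_2$ appears as $c_0^{-2}f\int_IK^2B\,dz$, where

$$B(z)=\{f(\kappa_2-2z\kappa_1+z^2\kappa_0)+\lambda_1\}(m-c_6/c_0)-z^2\lambda_0c_6/c_0 .$$

Here $c_6=m(Pf\kappa_0-f^2\kappa_1^2)$, with $P=\lambda_1+f\kappa_2$. Since $m-c_6/c_0=\lambda_0mP/c_0$, we have

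$$B(z)=\lambda_0m(P-zf\kappa_1)^2/c_0=\lambda_0mc_0\ell(z)^2 .$$

Thus our $v_2$ is theirs with $B^2$ in place of $B$. The square is needed, because replacing $m$ by $-m$ changes the sign of $B$ but leaves the variance in (4) unchanged. All other coefficients agree with theirs.

**Remark 3.3** (*Derivatives of $f$*). The differentiability required for (8) is implicit in DCC, whose coefficients contain $f_1(x)$ and $f_2(x)$. It is used nowhere else.

**Remark 3.4** (*The finite-sample bounds*). DCC have $(1+2S_0/\lambda_1)^2$ in place of $1+w^0/\lambda$ in (5), and $S_0/\lambda_1$ in place of $S_0/(S_0+\lambda_1)$ in (6). Since $w^0\le S_0\le K^0/h$, Theorem 3.1 implies their bounds, with one exception. For $\lambda_0=0$ they omit the term $m^0$ even when $S_0=0$. That is incorrect: for $m\equiv1$ their bound is 0, while the conditional bias is $-1$.

## Appendix: Proofs

Sums over $j$ are restricted to indices with $w_j>0$. For these, $Z_j\in I$. In particular, $S_2\le S_0$.

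**Proof of Theorem 3.1.** If $S_0=0$, then $\hat m(x)=0$ and both bounds hold. Otherwise put $\bar Z=S_1/S_0$ and $V=\sum_jw_j(Z_j-\bar Z)^2\le S_0$. Then

$$D=S_0(V+\lambda_1)+\lambda_0(\lambda_1+S_2). \tag{A.1}$$

By (3),

$$Q\le w^0\hat a^\top S\hat a\le w^0\hat a^\top A\hat a=w^0(\lambda_1+S_2)/D .$$

The two terms of (A.1) show that $(\lambda_1+S_2)/D$ is at most $1/S_0+1/\lambda_1$ and, if $\lambda_0>0$, at most $1/\lambda_0$. Since $w^0\le S_0$, (5) follows.

For the bias, rewrite (3) as $q_j=\gamma p_j$, where

$$p_j=w_j\Big\{\frac1{S_0}-\frac{\bar Z(Z_j-\bar Z)}{V+\lambda_1}\Big\},\qquad \gamma=\frac{S_0(V+\lambda_1)}{D}\in(0,1].$$

Note that $\gamma=1$ if $\lambda_0=0$. We have $\sum_jp_j=1$ and $|\sum_jp_jZ_j|=|\bar Z|\lambda_1/(V+\lambda_1)\le1$.

On $I$, the function $r(z)=m(x-hz)-m+hzm_1$ satisfies $|r|\le h^2m_2^0/2$ and $|r'|\le h^2m_2^0$. Therefore

$$\Big|\sum_jw_j(Z_j-\bar Z)r(Z_j)\Big|=\Big|\sum_jw_j(Z_j-\bar Z)\{r(Z_j)-r(\bar Z)\}\Big|\le h^2m_2^0V .$$

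It follows that

$$\Big|\sum_jp_jm(X_j)-m\Big|\le hm_1^0+h^2m_2^0\Big(\frac12+\frac V{V+\lambda_1}\Big).$$

Now (6) follows from $V\le S_0$ and $\mu-m=\gamma\{\sum_jp_jm(X_j)-m\}-(1-\gamma)m$. □

**Proof of Theorem 3.2.** Take $n$ so large that $h\le1/2$ and $nh\ge1$. In Steps 1 and 2, the positive constants $c$, $C$ and $\tau$ depend only on $m$, $f$ and $K$. Later constants may also depend on $\sigma$ and on an upper bound for $\lambda$. Norms are Euclidean and spectral. From Theorem 3.1 we need only

$$|\mu|\le C,\qquad nhQ\le nh+K^0/\lambda . \tag{A.2}$$

*Step 1: One deviation variable.* For bounded $\varphi$,

$$E\sum_jw_j\varphi(Z_j)=\int_I\varphi(z)K(z)f(x-hz)\,dz. \tag{A.3}$$

The interval $I$ contains $[0,1]$ or $[-1,0]$, and $K$ has mass $1/2$ on each. Since $f$ is bounded away from 0, the smallest eigenvalue of $\bar A=EA$ is at least some constant $2\tau>0$. Hence

$$a=\bar A^{-1}e\qquad\text{and}\qquad\theta=(\theta_0,\theta_1)^\top=\bar A^{-1}ET$$

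are bounded. Define

$$\xi=\sum_jw_ju_jm(X_j)-A\theta,\qquad W=\sum_jw_jK(Z_j)(a^\top u_j)^2,$$

$$U=\|A-\bar A\|+\|\xi\|+|W-EW|.$$

We have $E\xi=0$. Each entry of $A-\bar A$ and of $\xi$, as well as $W-EW$, is a sum $\sum_jw_j\varphi(Z_j)$ minus its mean, with $|\varphi|\le C$ on $I$.

Bernstein's inequality (Boucheron et al., 2013, Chapter 2) states that independent variables with $|\eta_j|\le b$ and $\sum_jE\eta_j^2\le v$ satisfy

$$\Pr\Big\{\Big|\sum_j(\eta_j-E\eta_j)\Big|>t\Big\}\le2\exp\{-t^2/(2v+4bt/3)\},\qquad t>0 .$$

By (A.3), it applies to each of our six distinct sums with $b=v=C/(nh)$. Thus $\Pr(U>t)\le12\exp\{-cnht^2/(1+t)\}$. Integrating this bound, and also taking $t=\tau$, gives

$$EU^4\le C(nh)^{-2},\qquad \Pr(U>\tau)\le12e^{-2\alpha nh}, \tag{A.4}$$

where $2\alpha=c\tau^2/(1+\tau)$.

*Step 2: Replacing $\hat a$ by $a$.* We claim that, for every design,

$$|\mu-\theta_0-a^\top\xi|\le CU^2,\qquad |nhQ-EW|\le CU+nhQ\,\mathbf 1\{U>\tau\}. \tag{A.5}$$

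If $U>\tau$, both inequalities hold because $\mu$, $\theta_0$ and $EW$ are bounded, $|a^\top\xi|\le CU$, and $1<U/\tau$.

If $U\le\tau$, then $\|A^{-1}\|\le1/\tau$ and $S_0\le C$. The identity

$$\hat a-a=A^{-1}(\bar A-A)a$$

gives $\|\hat a-a\|\le CU$. Since $\mu=\hat a^\top(\xi+A\theta)=\hat a^\top\xi+\theta_0$, the first left-hand side in (A.5) equals $|(\hat a-a)^\top\xi|\le CU^2$. Also, $nhQ$ is $W$ with $\hat a$ in place of $a$, so $|nhQ-W|\le CS_0\|\hat a-a\|\le CU$. This proves (A.5).

*Step 3: Taking expectations.* By (A.4) and (A.5), the remainder $R=\mu-\theta_0-a^\top\xi$ satisfies $ER^2\le C(nh)^{-2}$. Also $E(a^\top\xi)^2\le C(nh)^{-1}$. By the Cauchy–Schwarz inequality, $ER=O\{(nh)^{-1}\}$ and $\operatorname{Var}\mu=\operatorname{Var}(a^\top\xi)+O\{(nh)^{-3/2}\}$. Moreover, (A.2) and (A.4) give

$$E[nhQ\,\mathbf 1\{U>\tau\}]\le12(nh+K^0/\lambda)e^{-2\alpha nh}.$$

Hence (4) and (A.5) yield

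$$E\hat m(x)=\theta_0+O\{(nh)^{-1}\}, \tag{A.6}$$

$$nh\operatorname{Var}\{\hat m(x)\}=\sigma^2EW+nh\operatorname{Var}(a^\top\xi)+O\{(nh)^{-1/2}+\lambda^{-1}e^{-2\alpha nh}\}. \tag{A.7}$$

The last error term tends to 0 both in (i) and under the proviso in (9). It remains to evaluate the leading terms.

*Step 4: The variance coefficients.* Up to an additive constant, $a^\top\xi$ is the sum of the independent variables $w_j(a^\top u_j)\{m(X_j)-\theta^\top u_j\}$, each with mean $O(1/n)$. By (A.3),

$$EW=\int_IK^2(a^\top u)^2f(x-hz)\,dz,$$

$$nh\operatorname{Var}(a^\top\xi)=\int_IK^2(a^\top u)^2\{m(x-hz)-\theta^\top u\}^2f(x-hz)\,dz+O(h).$$

Let $s_k=ES_k$. By (A2), $s_k=f\kappa_k+O(h)$. The eigenvalue argument of Step 1 also shows that $c_0$ and $\kappa_0\kappa_2-\kappa_1^2$ are bounded away from 0. Thus, uniformly on $I$,

$$a^\top u(z)=(\lambda_1+s_2-zs_1)/\det\bar A=\ell(z)+O(h).$$

Next, $ET=m(\bar A-\Lambda)e+O(h)$, so $\theta=m(e-\lambda_0a)+O(h)$. Consequently

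$$m(x-hz)-\theta^\top u(z)=\lambda_0m\,\ell(z)+O(h).$$

The two leading terms of (A.7) are therefore $v_1+O(h)$ and $v_2+O(h)$, which proves (7).

In (ii), $\lambda\to0$, so $v_1-v_3\to0$ and $v_2\to0$, which proves (9). The assertion about the conditional variance $\sigma^2Q$ follows from (A.5), because $U\to0$ in probability.

*Step 5: The bias coefficients.* By (A1) and (A.3),

$$ET_k=ms_k-hm_1s_{k+1}+\tfrac12h^2m_2s_{k+2}+O(h^3).$$

Substituting into $\theta_0\det\bar A=(\lambda_1+s_2)ET_0-s_1ET_1$ gives

$$\theta_0-m=\frac{-\lambda_0m(\lambda_1+s_2)-h\lambda_1m_1s_1+\frac12h^2m_2\{(\lambda_1+s_2)s_2-s_1s_3\}}{(\lambda_0+s_0)(\lambda_1+s_2)-s_1^2}+O(h^3). \tag{A.8}$$

In (ii), the numerator is $\frac12h^2m_2f^2(\kappa_2^2-\kappa_1\kappa_3)+o(h^2)$ and the denominator is $f^2(\kappa_0\kappa_2-\kappa_1^2)+o(1)$. With (A.6), this proves (10).

In (i), insert

$$s_k=f\kappa_k-hf_1\kappa_{k+1}+\tfrac12h^2f_2\kappa_{k+2}+o(h^2).$$

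The fraction in (A.8) becomes

$$\frac{c_3+c_4h+c_5h^2+o(h^2)}{c_0+c_1h+c_2h^2+o(h^2)}=b_0+b_1h+b_2h^2+o(h^2),$$

and (8) follows from (A.6). If $\lambda_0=0$, the numerator in (A.8) has a factor $h$, so the expansion of $s_k$ up to $o(h)$ suffices. The remainder in the expansion of $s_k$ is uniform in $x$ when the derivative used is continuous on $[0,1]$. All other estimates above are uniform in $x$. □

**Proof of Theorem 3.3.** By reflection, assume $x\ge1/2$, so that $[0,1]\subset I$ for large $n$. Fix a closed interval $J\subset(0,1)$ of positive length on which $K$ is positive. Put $d=(nh\lambda)^{1/2}$, and note that $d\to0$.

For $i\ne j$, let $G_{ij}$ be the event that

$$Z_i,Z_j\in J,\qquad d\le Z_j-Z_i\le2d,\qquad |Z_k|>1\ \text{ for all }k\ne i,j.$$

These $n(n-1)$ events are disjoint. The density of $Z_i$ is at least $ch$ on $J$, and $\Pr(|Z_k|\le1)\le2f^0h$. Since $1-p\ge e^{-2p}$ for $0\le p\le1/2$, we obtain, for large $n$,

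$$\Pr(G_{ij})\ge ch^2d\,e^{-4f^0nh}.$$

On $G_{ij}$, the weights $w_i$ and $w_j$ lie between $c/(nh)$ and $C/(nh)$, and all other weights vanish. Since $\lambda=d^2/(nh)$,

$$D=w_iw_j(Z_j-Z_i)^2+\lambda_1S_0+\lambda_0(\lambda_1+S_2)\le Cd^2/(nh)^2 .$$

By (3), $q_i=w_i\{\lambda_1+w_jZ_j(Z_j-Z_i)\}/D\ge c/d$. Hence (4) gives

$$\operatorname{Var}\{\hat m(x)\}\ge\sigma^2EQ\ge c(nh)^2d^{-1}e^{-4f^0nh}=c(nh)^{3/2}\lambda^{-1/2}e^{-4f^0nh}\ge c(nh)^{3/2},$$

which tends to infinity. □

## References

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press, Oxford.

Cramér, H., 1946. Mathematical Methods of Statistics. Princeton University Press, Princeton.

Deng, W.-S., Chu, C.-K., Cheng, M.-Y., 2001. A study of local linear ridge regression estimators. J. Statist. Plann. Inference 93, 225–238.

Fan, J., 1993. Local linear regression smoothers and their minimax efficiencies. Ann. Statist. 21, 196–216.

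Fan, J., Gijbels, I., 1992. Variable bandwidth and local linear regression smoothers. Ann. Statist. 20, 2008–2036.

Hall, P., Marron, J.S., 1997. On the role of the shrinkage parameter in local linear smoothing. Probab. Theory Related Fields 108, 495–516.

Hsu, D., Kakade, S.M., Zhang, T., 2014. Random design analysis of ridge regression. Found. Comput. Math. 14, 569–600.

Mourtada, J., Rosasco, L., 2022. An elementary analysis of ridge regression with random design. arXiv:2203.08564.

Ruppert, D., Wand, M.P., 1994. Multivariate locally weighted least squares regression. Ann. Statist. 22, 1346–1370.

Seifert, B., Gasser, T., 1996. Finite-sample variance of local polynomials: analysis and solutions. J. Amer. Statist. Assoc. 91, 267–275.

Seifert, B., Gasser, T., 2000. Data adaptive ridging in local polynomial regression. J. Comput. Graph. Statist. 9, 338–360.
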